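# HUOL: A Harmless Updating Approach for Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving weight to a misclassified example lowers the margin of some existing support vector, and double updating responds by adjusting one old weight. We ask how many weights must change per trial so that the hinge loss of *no* past example *ever* increases. For sequences of length $T$ that are fixed in advance and separable with margin $\gamma$, the answer is $1/\gamma$, up to the square root of a logarithm. A randomized algorithm that changes $O(\gamma^{-1}\sqrt{\log(T/(\gamma\delta))})$ weights per trial never increases a loss, and makes $O(\gamma^{-2})$ mistakes with probability $1-\delta$. With $k\le c/\gamma$ weights per trial, never increasing a loss forces $\Omega(T/k)$ mistakes. Below this threshold we determine, up to a logarithmic factor, the cost of allowing each loss to rise by $\varepsilon\le1/2$. We also give a deterministic double updating algorithm whose number of misclassified past examples is, at all times and on every sequence, at most a constant times the SVM objective. No single updating algorithm has this property.

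## 1 Introduction: Framework of Online Learning

Examples $(x_1,y_1),\dots,(x_T,y_T)$ arrive one at a time. Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, and write $z_t=y_t\kappa(x_t,\cdot)$. The margin of a classifier $f$ on example $t$ is $\langle f,z_t\rangle$, and its hinge loss is $\ell_t(f)=\max(0,1-\langle f,z_t\rangle)$.

The learner starts from $f_0=0$. In trial $t$ it predicts with $f_{t-1}$, receives the label, and forms $f_t=\sum_{s\le t}\alpha_sz_s$. The trial is a *mistake* if $\langle f_{t-1},z_t\rangle\le0$, and a *margin error* if $\langle f_{t-1},z_t\rangle<1$. A sequence is *$U$-separable* if some $u$ with $\|u\|\le U$ has $\langle u,z_t\rangle\ge1$ for all $t$. Thus $U=1/\gamma\ge1$.

An algorithm is **$k$-updating** if each trial sets the weight of the new example and changes at most $k-1$ other weights. The Perceptron has $k=1$, and the DUOL algorithm of Zhao, Hoi and Jin [1] has $k=2$. We allow real weights, updates on any trial, and storage of all examples.

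The **harm** of a run is
$$\max_{s}\ \max_{s-1\le t\le t'\le T}\ \big(\ell_s(f_{t'})-\ell_s(f_t)\big).$$
A run is **harmless** if its harm is zero. In a harmless run, an example that is classified correctly on arrival, or at any later time, is never misclassified again.

Retraining after each example is harmless, but it needs a budget of order $U^2$. We show that the budget actually required is about $U$. For $U$-separable sequences fixed in advance, the results are as follows.

| Weights per trial | Harm allowed | Worst-case margin errors | Where |
|---|---|---|---|
| $k=1$ | $\le1/2$ | $\Omega(T)$, for $U\ge\sqrt{39}$ | Proposition 1 |
| $k\le cU$ | $0$ | $\Omega(T/k)$ | Theorem 3 |
| $2\le k\le cU$ | $\varepsilon\in(0,1/2]$ | $\tilde\Theta\big(U^2(1+\frac1{k\varepsilon})\big)$, for $T\ge U^2/\varepsilon$ | Theorems 2, 3 |
| $k\ge c'U\sqrt{\log(2UT/\delta)}$ | $0$ | $O(U^2)$ | Theorem 1 |

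Here $c,c'$ are absolute constants. The upper bounds are randomized and hold with probability $1-\delta$, and $\tilde\Theta$ hides a factor $\log(kT/\delta)$. Theorem 4 gives a weaker kind of protection deterministically, on arbitrary sequences.

## 2 Motivation

DUOL starts from the following observation [1, Proposition 1]. If the weights are nonnegative and $\langle f,z_t\rangle<0$, then some support vector has $\langle z_s,z_t\rangle<0$, so adding $z_t$ to $f$ lowers its margin. We first show that a small budget cannot always repair such damage at once.

**Proposition 1.** *Let $k,m,r\ge1$ be integers with $(k-1)r<m/2$. For every randomized $k$-updating algorithm there is a $\sqrt{39m}$-separable sequence of length $(2m+1)r$ on which, with probability at least $1/2$, the final classifier misclassifies at least $r$ examples.*

*Proof.* Take orthonormal vectors $e_0,e_1,\dots,e_m,e_*$ and a sign $\sigma$. Use the linear kernel and positive labels, with instances
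$$A_i^\pm=\tfrac1{\sqrt3}\Big(\tfrac{e_0}{2\sqrt m}\pm e_i\Big)\quad(1\le i\le m),\qquad B=\tfrac1{\sqrt3}\Big(-e_0+e_*+\tfrac{\sigma}{\sqrt m}\sum_{i=1}^m e_i\Big).$$
The vector $u=\sqrt3\,(2\sqrt m\,e_0+(2\sqrt m+1)e_*)$ has margin $1$ on each of them, and $\|u\|^2\le39m$. Present each $A_i^\pm$ $r$ times, and then present $B$ $r$ times.

Let $v_i^0$ be the $e_i$-coordinate of the classifier just before $B$ appears. It does not depend on $\sigma$. So for some fixed $\sigma$, with probability at least $1/2$, at least $m/2$ indices have $\sigma v_i^0\ge0$. For one such index $j$, no copy of $A_j^\pm$ has its weight changed afterwards.

Suppose a later classifier $he_0+\sum v_ie_i+ge_*$ is correct on all the instances. The $A_i^\pm$ give $|v_i|<h/(2\sqrt m)$, and then $B$ gives $g>h/2$. But $v_j=v_j^0+\sigma g/\sqrt m$, so $|v_j|>h/(2\sqrt m)$, a contradiction. Hence all $r$ copies of some instance are misclassified. ∎

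This has three consequences.

- For $k=m=1$, any $r$ is allowed, so single updating can end up misclassifying a third of its examples. If its harm is at most $1/2$, it makes $r=T/3$ margin errors on the same event. Indeed, either one of $A_1^\pm$ causes a margin error in all its trials, or both stay correct and $B$ never is.
- Being correct on all past examples after every trial requires $k=\Omega(U^2)$.
- For $2\le k\le cU^2$, the current classifier can be forced to misclassify $\Omega(U^2/k)$ past examples.

A harmless learner with a small budget must therefore let new examples wait, without hurting them while they do. Learning takes about $U^2$ weight changes, or $U^2/k$ trials, so about $U^2/k$ examples can be waiting. Holding each one in place costs one weight per trial. This suggests the condition $U^2/k\lesssim k$.

## 3 Related Work

**Perceptron and dual ascent.** The $O(U^2)$ mistake bound is due to Novikoff [2]. The analyses of DUOL [1] follow the dual ascent framework [3]. They bound prediction mistakes, and do not bound the loss of the current classifier on past examples.

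**Retraining.** Incremental SVM [4] may change every support vector weight in one trial. Running a margin Perceptron to convergence on the stored examples, as in MinOver [5], changes $O(U^2)$ weights. This is the smallest budget we know of under which an earlier method is harmless and has a mistake bound.

**Continual learning.** The requirement that past losses not increase is that of Gradient Episodic Memory [6]. Projecting updates away from earlier examples appears in [7]. Neither work limits the number of weights changed. For separable linear classification, Evron et al. [8] bound the forgetting of sequential projections under cyclic and random orders, and exhibit an adversarial order on which it does not decay. Sharper rates for random orders are in [9]. Our bounds hold for every order.

**Tools.** Lemma 2 is a multiple-choice version of the self-balancing walk of Alweiss, Liu and Sawhney [10]. Keeping a random walk orthogonal to endangered constraints is an idea of Lovett and Meka [11]. The potential in Section 7 was suggested by last-iterate analyses of subgradient methods [12, 13], whose constant step sizes cost a logarithmic factor.

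## 4 HUOL

The algorithm maintains three functions.

- The *target* $q=\sum b_sz_s$ is retrained after every example.
- The *guide* $p=\sum a_sz_s$ moves slowly toward the target. This motion is harmless, but it changes many weights.
- The *classifier* $f=p+\eta v$ is a sparse random rounding of the guide, with rounding error $\eta v$.

All of them start at zero, and only $f$ is used for prediction. The parameters are $r$, $\eta$, and
$$\lambda=32\ln(6kT^2/\delta),\qquad 0<\delta<1.$$

**Algorithm 1 (HUOL), trial $t$.**

1. While some $s\le t$ has $\langle q,z_s\rangle<2$, increase $b_s$ by $1$ for the least such $s$.
2. In *exact mode*, let $F_t=\{s\le t:\langle p,z_s\rangle<2\}$. In *tolerant mode*, let $F_t=\emptyset$. Let $\Pi$ be the orthogonal projection onto the span of $\{z_s:s\in F_t\}$.
3. Repeat the following $r$ times, stopping early if $a=b$.
   - Set $\pi=(b-a)/\|b-a\|_1$ and $\tau=\min(\eta,\|b-a\|_1)$.
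   - Set $\bar z=\sum_s\pi_sz_s$ and $\xi_s=(\tau/\eta)(I-\Pi)(z_s-\bar z)$.
   - Draw $i$ with probability $\pi_i(1-\langle v,\xi_i\rangle/\lambda)$.
   - Update $a\leftarrow a+\tau\pi$, $\ v\leftarrow v+\xi_i$, and $f\leftarrow f+\tau z_i+\tau\Pi(\bar z-z_i)$.

**Tests.** At the start and end of the trial, test that $|\langle v,z_s\rangle|\le\lambda$ for all $s\le t$. Before each draw, test that $|\langle v,\xi_s\rangle|\le\lambda$ for all $s\le t$. If a test fails, set $f_t=f_{t-1}$ and never update again.

Since $\sum_s\pi_s\xi_s=0$, the draw is from a probability distribution whenever its test passes. Each step preserves $f=p+\eta v$. A trial changes only the weights of the drawn examples and of those in $F_t$. The quantities $q,p,F_t,\pi,\xi_s$ are determined by the data, and we regard them as defined even after a failed test. A subscript $t$ on $p$ or $q$ denotes the value at the end of trial $t$.

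**Lemma 1.** *On a $U$-separable sequence, put $J=5U^2/(r\eta)$.*

1. *Line 1 makes at most $5U^2$ increments in total.*
2. *For $s\le t$, if $\langle p_{t-1},z_s\rangle<2$ then $\langle p_t-p_{t-1},z_s\rangle\ge0$. Otherwise $\langle p_t,z_s\rangle\ge2$.*
3. *$|F_t\setminus\{t\}|\le J$ for every $t$.*
4. *At most $5U^2+J$ trials have $\langle p_{t-1},z_t\rangle<2$.*

*Proof.* Each increment raises $\langle u,q\rangle$ by at least $1$ and $\|q\|^2$ by at most $5$. So their number $N$ satisfies $N\le U\sqrt{5N}$, which is part 1.

Part 2 holds because $p_t$ lies on the segment from $p_{t-1}$ to $q_t$, and $\langle q_t,z_s\rangle\ge2$.

Call a trial *unfinished* if it ends with $a\ne b$. Such a trial raises $\|a\|_1$ by $r\eta$. Since $0\le a\le b$ coordinatewise, there are at most $J$ unfinished trials. If trial $s$ is finished, then $\langle p_s,z_s\rangle\ge2$, and by part 2 the index $s$ belongs to no later $F_t$. This gives part 3.

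If $\langle p_{t-1},z_t\rangle<2$, then either trial $t-1$ was unfinished, or $p_{t-1}=q_{t-1}$ and trial $t$ makes an increment. This gives part 4. ∎

The rounding error must stay small on every example, including those that have not yet arrived.

**Lemma 2.** *If $r\le k$ and the separable sequence is fixed in advance, all tests pass with probability at least $1-\delta$.*

*Proof.* Let $v_j$ be the value of $v$ after $j$ draws. Let $G_j$ be the event that the $j$-th draw takes place, which is determined by the earlier draws. We show by induction that
$$\mathbb E\big[\mathbf 1_{G_j}e^{\langle\theta,v_j\rangle}\big]\le e^{2\lambda\|\theta\|^2}\qquad\text{for }\|\theta\|\le\tfrac12.\tag{1}$$
The case $j=0$ is trivial.

For draw $j$, let $\Sigma=\sum_s\pi_s\,\xi_s\otimes\xi_s$. This operator is not random. Its trace is at most $\sum_s\pi_s\|z_s-\bar z\|^2\le1$, so $0\preceq\Sigma\preceq I$.

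On $G_j$, index $s$ has probability at most $2\pi_s$, and the conditional mean of $\xi_i$ is $-\Sigma v_{j-1}/\lambda$. We have $\|\xi_s\|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$\mathbb E\big[e^{\langle\theta,\xi_i\rangle}\mid\text{past}\big]\le\exp\big(-\langle\Sigma\theta,v_{j-1}\rangle/\lambda+2\langle\theta,\Sigma\theta\rangle\big).$$
Put $\theta'=\theta-\Sigma\theta/\lambda$. Since $\lambda\ge1$ and $\Sigma\preceq I$, we have $\|\theta'\|^2\le\|\theta\|^2-\langle\theta,\Sigma\theta\rangle/\lambda$. Using $G_j\subseteq G_{j-1}$ and the induction hypothesis at $\theta'$, the left side of (1) is at most
$$e^{2\langle\theta,\Sigma\theta\rangle+2\lambda\|\theta'\|^2}\le e^{2\lambda\|\theta\|^2}.$$

Each test concerns a fixed $j$ and a fixed vector $x$ with $\|x\|\le2$. Apply Markov's inequality to (1) with $\theta=\pm x/16$. The test is reached and fails with probability at most $2e^{-\lambda/32}$. There are at most $(r+2)T^2\le3kT^2$ tests, and the union bound gives $\delta$. ∎

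## 5 Mistake Bound

**Theorem 1.** *Suppose that $r=\lfloor(k-1)/2\rfloor$ satisfies $r\ge U\sqrt{5\lambda}$. There is a randomized $k$-updating algorithm, given $U$, $T$ and $\delta$, whose every run on a $U$-separable sequence is harmless. On each such sequence fixed in advance, it makes at most $10U^2$ margin errors with probability at least $1-\delta$.*

The hypothesis holds once $k\ge c'U\sqrt{\log(2UT/\delta)}$, for an absolute constant $c'$.

*Proof.* If $r>5U^2$, take $f_t=q_t$, which suffices by Lemma 1(1). Otherwise run HUOL in exact mode with $\eta=1/\lambda$. Then $J=5\lambda U^2/r\le r$. By Lemma 1(3), each trial changes at most $r+J\le k-1$ old weights.

Consider a trial $t$ whose tests pass, and let $s\le t$.

- If $s\in F_t$, every increment of $v$ in this trial is orthogonal to $z_s$. Hence $\langle f_t-f_{t-1},z_s\rangle=\langle p_t-p_{t-1},z_s\rangle\ge0$.
- If $s\notin F_t$, then $\langle f_t,z_s\rangle\ge2-\eta\lambda=1$, so $\ell_s(f_t)=0$.

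In both cases $\ell_s(f_t)\le\ell_s(f_{t-1})$. After a failed test the classifier does not change. So every run is harmless.

If all tests pass, a margin error in trial $t$ implies $\langle p_{t-1},z_t\rangle<2$. By Lemma 1(4), this happens at most $5U^2+J\le10U^2$ times. Lemma 2 completes the proof. ∎

If a little harm is tolerated, two weights per trial are enough.

**Theorem 2.** *Let $k\ge2$ and $0<\varepsilon\le1$. Run HUOL in tolerant mode with $r=k-1$ and $\eta=\varepsilon/(2\lambda)$. It is $k$-updating, and its harm on a $U$-separable sequence is always at most $\varepsilon$. On each such sequence fixed in advance, with probability at least $1-\delta$, the number of margin errors is at most*
$$5U^2+\frac{10\lambda U^2}{(k-1)\varepsilon}.$$

*Proof.* Only the $r$ drawn weights change in a trial. The classifier is constant after a failed test, so it suffices to consider $s-1\le t<t'$ with no failure up to the end of trial $t'$. The tests put $\ell_s(f)$ within $\eta\lambda=\varepsilon/2$ of $\ell_s(p)$ at both times $t$ and $t'$. Lemma 1(2) gives $\ell_s(p_{t'})\le\ell_s(p_t)$. Hence the harm is at most $\varepsilon$. The margin errors are counted as in Theorem 1. ∎

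## 6 Lower Bound

We construct two groups of examples. The first group limits how fast the learner can move, so the whole second group arrives before much of it can be learned. From then on, every sparse update hurts a member of the second group.

**Lemma 3.** *There is $c_0\in(0,1)$ such that for every integer $n\ge1/c_0$ there are vectors $w_1,\dots,w_{2n}$ of norm at most $1/2$, in some $\mathbb R^d$, with these properties.*

1. *$\sum_i\langle w_i,v\rangle^2\le\|v\|^2$ for all $v$.*
2. *For every $v$, each of $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$ contains at least $n/4$ indices with $\langle w_i,v\rangle\le-c_0\|v\|/\sqrt n$.*
3. *$\|\sum_i\beta_iw_i\|\ge c_0\|\beta\|_2$ whenever $\beta$ has at most $c_0n$ nonzero entries.*

*Proof.* We use two standard facts.

- For an $N\times M$ standard Gaussian matrix with $N\ge M$, the extreme singular values are at most $\sqrt N+\sqrt M+\tau$ and at least $\sqrt N-\sqrt M-\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$ [14, Theorem II.13].
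- For $n$ i.i.d. points in $\mathbb R^d$, the expected maximum deviation between the empirical frequency of a halfspace and its probability is $O(\sqrt{d/n})$ [15, Section 8.3].

Choose a small constant $c_1$, and then $c_0$ much smaller. Let $d=\lceil c_1n\rceil$ and $w_i=g_i/(6\sqrt n)$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d$.

The matrix with rows $g_i$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$. This gives part 1 and $\|w_i\|\le1/2$.

We have $\Pr(\langle g_i,v\rangle\le-\|v\|/2)>0.3$. For small $c_1$, the second fact therefore gives part 2 with probability at least $0.9$.

Any fixed set of $\lfloor c_0n\rfloor$ rows has least singular value at least $\sqrt d/2$, except with probability $e^{-d/32}$. There are at most $(2e/c_0)^{c_0n}\le e^{d/64}$ such sets. So part 3 fails with probability at most $e^{-d/64}$. The three failure probabilities sum to less than $1$. ∎

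**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $1\le k\le cU$ and all $T$, there is a $U$-separable sequence of length $T$ on which:*

- *(a) every harmless $k$-updating run makes at least $cT/k$ mistakes;*
- *(b) for $0<\varepsilon\le1/2$, every $k$-updating run with harm at most $\varepsilon$ makes at least $c\min\{T/k,\ U^2/(k\varepsilon)\}$ margin errors.*

The statement is about individual runs. It therefore covers randomized learners and learners that know the sequence in advance.

*Proof.* **The sequence.** Put
$$n=\lceil k/c_0\rceil,\qquad K=6/c_0,\qquad \omega=(K+2)/U,\qquad \rho=K\omega^2n/c_0^2.$$
For small enough $c$,
$$\rho n\le\tfrac1{40},\qquad (K^2+1)\omega^2\le\frac{c_0^2}{2n}.\tag{2}$$
Let $e_0,e_*$ be orthonormal and orthogonal to $\mathbb R^d$. With the linear kernel and positive labels, define
$$A_i=w_i+\omega e_0,\qquad B_i=w_{n+i}-K\omega e_0+\omega e_*\qquad(1\le i\le n).$$
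These have norm at most $1$. The vector $u=(e_0+(K+1)e_*)/\omega$ has margin $1$ on each, and $\|u\|\le U$.

The first $\lceil T/2\rceil$ trials cycle through the $A_i$, and the remaining trials cycle through the $B_i$. We may assume $T\ge4n$, since otherwise the mistake in trial 1 suffices.

Write $f=v+(he_0+ge_*)/\omega$ with $v\in\mathbb R^d$. The margins on $A_i$ and $B_i$ are then
$$\langle w_i,v\rangle+h\qquad\text{and}\qquad\langle w_{n+i},v\rangle-Kh+g.$$

In case (a), set $\varepsilon=0$ and call a trial *bad* if it is a mistake. In case (b), call it bad if it is a margin error. An instance is *learned* once it has had a trial that was not bad. By the harm bound, a learned instance keeps a positive margin, which in case (b) is at least $1/2$.

**The first half.** If some $A_i$ is not learned in the first half, there are at least $T/(4n)$ bad trials and we are done. Otherwise, from the end of the first half onward, Lemma 3(2) gives
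$$\|v\|<\sqrt n\,h/c_0,\qquad\text{and in case (b) also }h\ge\tfrac12.\tag{3}$$
Let $h_0>0$ be the value of $h$ at the end of the first half, when $g=0$. Call a classifier from that time onward *calm* if $|h-h_0|\le h_0/4$ and $|g|\le h_0/4$.

If a calm classifier is correct on $B_i$, then $\langle w_{n+i},v\rangle\ge Kh/2$. By Lemma 3(1) and (3), the number of such $i$ is at most $4n/(c_0K)^2$. Hence
$$\text{a calm classifier is correct on at most }n/9\text{ of the }B_i.\tag{4}$$

**The size of an update.** Consider an update of a calm classifier. After merging copies of the same instance, it is a combination of the $2n$ instances with a $k$-sparse coefficient vector $\beta$. Put $m=K\omega^2\|\beta\|_1$. By Lemma 3(3) and the form of the instances,
$$\|\beta\|_1\le\sqrt n\,\|\Delta v\|/c_0,\qquad |\Delta h|\le m,\qquad |\Delta g|\le m/K.\tag{5}$$
Applying (3) before and after the update gives $\|\Delta v\|\le\sqrt n\,(2h+m)/c_0$. Thus $m\le\rho(2h+m)$, and so $m\le4\rho h\le5\rho h_0$.

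By (2) and induction, the first $n$ updates of the second half change each of $h$ and $g$ by at most $h_0/8$ in total. The classifier therefore stays calm until every $B_i$ has arrived.

**After all the $B_i$ have arrived.** Consider a later update of a calm classifier. By Lemma 3(2) and (4), some currently misclassified $B_i$ has $\langle w_{n+i},\Delta v\rangle\le-c_0\|\Delta v\|/\sqrt n$. By (5) and (2), its margin falls by at least
$$\Big(\frac{c_0^2}{n}-(K^2+1)\omega^2\Big)\|\beta\|_1\ \ge\ \frac{c_0^2}{2n}\|\beta\|_1.$$
Its loss rises by the same amount, which can be at most $\varepsilon$. Hence $m\le2\rho\varepsilon$.

In case (a), the classifier never changes again. In case (b), $m\le4\rho\varepsilon h_0$ by (3), so the classifier stays calm for at least $\lfloor1/(32\rho\varepsilon)\rfloor$ further updates.

**Counting.** The first $L$ predictions of the second half use calm classifiers, where
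$$L=\lfloor T/2\rfloor\ \text{ in case (a)},\qquad L=\min\big\{\lfloor T/2\rfloor,\ n+\lceil1/(32\rho\varepsilon)\rceil\big\}\ \text{ in case (b)}.$$
Apply (4) to the last of these classifiers. At most $n/9$ of the $B_i$ are learned in those $L$ trials. Since $L\ge n$, at least $(8n/9)\lfloor L/n\rfloor\ge4L/9$ of the trials are bad. Finally, $n=O(k)$ and $1/\rho=\Omega(U^2/k)$. ∎

Every algorithm in our model also makes $\lfloor U^2\rfloor$ mistakes on that many orthonormal examples. Together with Theorems 2 and 3(b), this proves the third row of the table.

## 7 Deterministic Double Updating

HUOL needs randomness and a separable sequence fixed in advance. Neither is needed if we only want to bound the number of misclassified past examples. Let $k\ge2$ and $C=k-1$, and define the SVM objective and its dual by
$$\mathrm{OPT}_t=\min_u\Big(\tfrac12\|u\|^2+C\sum_{s\le t}\ell_s(u)\Big),\qquad D=\sum_s\alpha_s-\tfrac12\|f\|^2.$$
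Weak duality gives $D\le\mathrm{OPT}_t$ for all weights in $[0,C]^t$.

The algorithm keeps a protected set $S$ and a waiting set $W$, both initially empty. Like DUOL, it raises the weight of an endangered old example. It does so before that example is misclassified, and it takes smaller steps as the danger grows.

**Algorithm 2, trial $t$.** Add $t$ to $W$, with weight $0$. Then repeat the following up to $k-1$ times.

1. Let $\mu=\min\{1/2,\ \min_{s\in S}\langle f,z_s\rangle\}$.
2. If $\mu<1/2$, let $i\in S$ attain the minimum. Otherwise move every member of $W$ with margin at least $1/2$ into $S$. If $W$ is now empty, end the trial; if not, let $i$ be its oldest member.
3. Increase $\alpha_i$ by $\mu/2$. If now $\alpha_i>C-1/4$, *discard* $i$ from $S$ or $W$, leaving its weight unchanged.

The weights stay in $[0,C]$. A step changes each margin by at most $\mu/2$, so every member of $S$ always has positive margin.

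The dual ascent of a step can be arbitrarily small, so it does not by itself bound the number of steps. We add a second potential. Let $V_\theta=\{g:\langle g,z_s\rangle\ge\theta\text{ for all }s\in S\}$, which contains a multiple of $f$, and set
$$\Phi=\int_0^{1/2}\operatorname{dist}(f,V_\theta)^2\,\frac{d\theta}{\theta^3}.$$
The integrand vanishes for $\theta\le\mu$, so $\Phi$ is finite.

**Lemma 4.** *Each step raises $4D-\Phi$ by at least $1-\ln2$, and raises $D$ by at least $3/8$ of the added weight. Changes to $S$ do not increase $\Phi$.*

*Proof.* Examples enter $S$ only when $\Phi=0$, and it remains $0$. Discarding can only enlarge $V_\theta$.

Now let $f'=f+\frac\mu2z_i$. Since $\langle f,z_i\rangle\le\mu\le1/2$,
$$\Delta D\ \ge\ \tfrac\mu2-\tfrac{5\mu^2}8\ \ge\ \tfrac38\cdot\tfrac\mu2.$$
We bound the change in $\operatorname{dist}(\cdot,V_\theta)^2$ on three ranges.

- If $\theta\le\mu/2$, both $f$ and $f'$ lie in $V_\theta$.
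- If $\mu/2<\theta\le\mu$, then $f+(\mu-\theta)z_i\in V_\theta$. So the change is at most $(\theta-\mu/2)^2$.
- If $\mu<\theta\le1/2$, then $i\in S$ has margin $\mu$. The point $g\in V_\theta$ nearest to $f$ satisfies $\langle g-f,z_i\rangle\ge\theta-\mu$. Expanding $\|f'-g\|^2$ bounds the change by $-\mu(\theta-\mu)+\mu^2/4$.

Integrating against $\theta^{-3}$ gives
$$\Delta\Phi\le\Big(\ln2-\tfrac58\Big)+\Big(-\tfrac38+2\mu-\tfrac{5\mu^2}2\Big)\le\ln2-1+4\Delta D.\qquad∎$$

**Theorem 4.** *Algorithm 2 is deterministic and $k$-updating. On every sequence, separable or not, and for every $t$, it makes at most $14\,\mathrm{OPT}_t$ mistakes in the first $t$ trials. Moreover,*
$$\#\{s\le t:\langle f_t,z_s\rangle\le0\}\ \le\ 17\min_u\Big(\frac{\|u\|^2}{2(k-1)}+\sum_{s\le t}\ell_s(u)\Big).$$

*Proof.* Initially $D=\Phi=0$, and always $\Phi\ge0$. By Lemma 4, the number $N$ of steps in the first $t$ trials satisfies
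$$N\le\frac{4D}{1-\ln2}\le13.1\,\mathrm{OPT}_t.$$
Every mistake causes at least one step, which proves the first claim.

A misclassified example is either waiting or discarded. A trial that ends early empties $W$, so each waiting example arrived in a trial that made $k-1$ steps. Thus $|W|\le N/C$.

Each discarded example has weight above $3C/4$, and the total weight is at most $8D/3$. So at most $32\,\mathrm{OPT}_t/(9C)$ examples are discarded. The two counts sum to at most $17\,\mathrm{OPT}_t/C$. ∎

On $U$-separable sequences this bound is $O(U^2/k)$. By Proposition 1, it is optimal up to a constant for $2\le k\le cU^2$, even among randomized algorithms, and no bound independent of $t$ exists for $k=1$.

## 8 Conclusions

- On separable sequences fixed in advance, harmless learning with $O(\gamma^{-2})$ mistakes needs about $1/\gamma$ weight changes per trial. This is roughly the square root of the budget needed to fit each example immediately.
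- Below that threshold, double updating can keep the total rise of each loss under any $\varepsilon>0$, at a cost that is tight up to a logarithm for $\varepsilon\le1/2$.
- A second update per trial reduces the worst-case number of misclassified past examples from linear in $T$ to the order of the SVM objective.
- Three questions remain open. Theorems 1 and 3 differ by a factor $\sqrt{\log(2UT/\delta)}$. We have not determined the harmless threshold for deterministic learners, which lies between order $1/\gamma$ and order $1/\gamma^2$. Finally, exact mode may use negative weights, and we do not know whether these can be avoided.
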